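\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\wt}{\widetilde{w}}

\title{Tracking Performance of Contractive Learners\\ in Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A learning rule that contracts at mean-square rate $\Gamma$ follows a random walk with a squared error of order $(1-\Gamma)^{-2}$, which improves to $(1-\Gamma)^{-1}$ when the steps have zero mean. This gain is known for the Euclidean norm, but many learners contract in other norms. We determine the gain for every norm in dimension at least two. Up to universal constants, the smallest drift penalty that any algorithm can guarantee is $\xi^2/\tau^2$, where $\xi^2$ is the second moment of a step and $\tau$ is the point at which the modulus of smoothness of the norm equals $\Gamma^{-1/2}-1$. For $\ell_p$ norms in high dimension and symmetric steps, the constant is exactly one. For stochastic approximation with noise level $\sigma$, the minimax error is of order $\xi(\xi+\sigma)/\tau^2$. The lower bounds show that a random walk in one direction can permanently hide a coordinate that never moves.
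\end{abstract}
\begin{IEEEkeywords}
Online learning, tracking performance, random walk, modulus of smoothness, minimax lower bounds.
\end{IEEEkeywords}

\section{Problem Formulation}
An online learner follows a moving parameter $u_i\in\R^M$ by applying, at each instant, a random mapping built from the latest data:
\begin{equation}\label{eq:rule}
  w_i=\T_i(w_{i-1}).
\end{equation}
Vlaski, Rizk and Sayed~\cite{VRS} showed that the error $\wt_i\triangleq u_i-w_i$ is controlled by one inequality, which a stationary analysis usually supplies. We state it for an \emph{arbitrary} norm $\|\cdot\|$ on $\R^M$, $M\ge2$. Let $\F_i$ describe the history up to time $i$. Let $\G_i$, with $\F_{i-1}\subset\G_i\subset\F_i$, describe the history after the parameter has moved to $u_i$ and before the new data are drawn.

\begin{definition}[\textbf{Mean-square contraction}]\label{def:ms}
The mappings $\T_i$ are $(\Gamma,\Delta)$-mean-square contractive around $u_i$ if, for all $i$ and all $\G_i$-measurable $w$,
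\begin{equation}\label{eq:ms}
  \E\big[\|u_i-\T_i(w)\|^2\,\big|\,\G_i\big]\le\Gamma\|u_i-w\|^2+\Delta .
\end{equation}
\end{definition}

Suppose the steps of $u_i$ have second moment at most $\xi^2$. In the Euclidean norm, the drift then contributes at most $\xi^2/(1-\sqrt\Gamma)^2$ to the steady-state error. It contributes at most $\xi^2/(1-\Gamma)$ if the steps have zero mean and are independent of the past error~\cite[Thm.~1]{VRS}. The first bound uses only convexity and holds in every norm. The second cancels a cross term, and so it needs an inner product. Yet value iteration and Q-learning contract in the maximum norm, and diffusion strategies are often analyzed in a block-maximum norm~\cite{ChenSayed}.

We therefore ask: \emph{in a given norm, how much is gained from drift that has zero mean?} To make sure that the answer reflects the problem and not a weakness of~\eqref{eq:rule}, we compare with all algorithms that have the same access to the data.

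\begin{definition}[\textbf{General learner}]
At time $i$, a learner evaluates $\T_i$ at one query point, chosen from the earlier responses and private randomness. It then outputs $w_i$, which is any measurable function of what it has seen. It may know the norm and the law of the environment.
\end{definition}

The answer is given by a single number $\tau$, defined in~\eqref{eq:tau} below. Theorems~\ref{th:upper} and~\ref{th:lower} show that the minimax error has order $\xi^2/\tau^2+\Delta/(1-\Gamma)$. Theorem~\ref{th:sa} treats unbiased noise and the choice of step-size. Theorem~\ref{th:lp} gives the exact value for $\ell_p$ norms. A constant is called \emph{universal} if it depends on neither the norm, the dimension, nor any parameter.

\subsection{Related Works}
Random-walk models are classical for adaptive filters~\cite{Sayed08}, and stochastic drift models for quadratic costs are studied in~\cite{Casti}. For drift that is constrained only in size, tracking bounds for gradient methods appear in~\cite{Madden,Cutler}, with lower bounds in~\cite{Madden}. The recent work~\cite{Khod} gives upper and lower bounds for noisy affine contractions. All of these results use inner-product norms. Tracking in other norms is studied in~\cite{Bernstein,Walton}, again through the size of the changes, so that no cancellation between steps is exploited. For a \emph{static} target, stochastic approximation in an arbitrary norm is analyzed in~\cite{CMSS} by smoothing the norm. To our knowledge, the value of zero-mean drift in a general norm has not been determined, and no tracking lower bound has been expressed through the geometry of the norm.

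We borrow several tools. The modulus of smoothness and its dual description are from~\cite{Lind}. Lemma~\ref{lem:step} is a variant of classical estimates~\cite{Figiel,Pisier}. Lemma~\ref{lem:band} is the principle behind Widrow's quantization theorem~\cite{Widrow}. The lower bounds are two-hypothesis arguments in the manner of Le Cam. Their new ingredient is a pair of contractive environments that stay indistinguishable for all time.

\section{Tracking Analysis}
\subsection{Zero-mean drift in a general norm}
\begin{assumption}[\textbf{Zero-mean drift}]\label{as:walk}
We have $\E\|\wt_0\|^2<\infty$ and
\[
  u_i=u_{i-1}+q_i,\quad \E[q_i|\F_{i-1}]=0,\quad \E\|q_i\|^2\le\xi^2 .
\]
\end{assumption}
We call the walk \emph{exogenous} if, in addition, the $q_i$ are symmetric and identically distributed, and each $q_i$ is independent of $\F_{i-1}$.

Write $\rho\triangleq\sqrt\Gamma$ and $\lambda\triangleq1/\rho-1$. Our interest is in slow contraction, and we take $0.9\le\rho<1$ throughout. The modulus of smoothness of the norm is
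\[
  m(t)\triangleq\max_{\|\theta\|=\|h\|=1}\frac{\|\theta+th\|+\|\theta-th\|}{2}-1 .
\]
It is convex on $t\ge0$, and in dimension at least two it satisfies $\sqrt{1+t^2}-1\le m(t)\le t$~\cite{Lind}. Hence there is a unique $\tau>0$ with
\begin{equation}\label{eq:tau}
  m(\tau)=\lambda ,
\end{equation}
and this number obeys
\begin{equation}\label{eq:range}
  \frac{\Gamma}{1-\Gamma}\le\frac1{\tau^2}\le\frac{\Gamma}{(1-\sqrt\Gamma)^2}.
\end{equation}
The Euclidean norm attains the left end and the maximum norm attains the right end. Up to the factor $\Gamma$, these are the two coefficients in~\cite{VRS}. We will use three consequences of~\eqref{eq:range}: $\lambda\le\tau$, $\tau\le1/2$, and $\tau^2\le3\lambda$.

\begin{lemma}[\textbf{Effect of one step}]\label{lem:step}
For every fixed $x$ and every zero-mean random vector $q$,
\[
  \E\|x+q\|^2\le\frac1\rho\|x\|^2+\frac{27\lambda}{\tau^2}\E\|q\|^2 .
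\]
\end{lemma}
\begin{IEEEproof}
We first show that $m(r)\le6\lambda r^2/\tau^2$ for $r\ge\tau$. For $r>1/2$ this follows from $m(r)\le r\le2r^2$ and $\tau^2\le3\lambda$. For $\tau\le r\le1/2$, let $n=\lceil2r/\tau\rceil\le3r/\tau$. Fix unit vectors $\theta,h$ and put $a_j=\|\theta+j(r/n)h\|$, so that $a_j\ge1/2$ for $|j|\le n$. Since $a\mapsto a\,m(t/a)$ is non-increasing,
\[
  a_{j+1}+a_{j-1}-2a_j\le2a_j\,m\Big(\frac{r}{na_j}\Big)\le m\Big(\frac{2r}n\Big)\le\lambda .
\]
Summing over $|j|<n$ with weights $n-|j|$ gives $a_n+a_{-n}-2\le n^2\lambda$, which proves the claim.

For $r\le\tau$, convexity gives $4m(r)\le4\lambda r/\tau\le\lambda+4\lambda r^2/\tau^2$. Thus, for all $r\ge0$,
\begin{equation}\label{eq:mbound}
  4m(r)+r^2\le\lambda+27\lambda r^2/\tau^2 .
\end{equation}

The lemma is immediate for $x=0$, so by scaling let $\|x\|=1$. Take a linear functional $x^*$ of norm one with $x^*(x)=1$, and put $r=\|q\|$. Then
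\[
  \|x+q\|\le2+2m(r)-\|x-q\|\le1+x^*(q)+2m(r).
\]
Using $y^2=1+2(y-1)+(y-1)^2$ with $y=\|x+q\|$, we get
\[
  \|x+q\|^2\le1+2x^*(q)+4m(r)+r^2 .
\]
Take expectations and apply~\eqref{eq:mbound} and $1+\lambda=1/\rho$.
\end{IEEEproof}

Combining~\eqref{eq:ms} with Lemma~\ref{lem:step}, applied conditionally on $\F_{i-1}$, we find for recursion~\eqref{eq:rule}:
\begin{align}
  \E\|\wt_i\|^2&\le\Gamma\E\|\wt_{i-1}+q_i\|^2+\Delta\notag\\
  &\le\rho\E\|\wt_{i-1}\|^2+27(1-\rho)\frac{\xi^2}{\tau^2}+\Delta .\label{eq:rec}
\end{align}

\begin{theorem}[\textbf{Tracking performance}]\label{th:upper}
Under~\eqref{eq:ms} and Assumption~\ref{as:walk}, recursion~\eqref{eq:rule} satisfies
\[
  \E\|\wt_i\|^2\le\Gamma^{i/2}\E\|\wt_0\|^2+\frac{27\xi^2}{\tau^2}+\frac{2\Delta}{1-\Gamma}.
\]
\end{theorem}
\begin{IEEEproof}
Iterate~\eqref{eq:rec} and use $1-\Gamma\le2(1-\rho)$.
\end{IEEEproof}

\subsection{Hiding a coordinate behind the drift}
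For the converse, we let the parameter be one of two candidates that move in parallel. We first select their directions. The dual norm is denoted by $\|\cdot\|_*$.

\begin{lemma}[\textbf{Extremal directions}]\label{lem:geo}
There are unit vectors $\theta,h$, linear functionals $f,g$, and a number $\beta\ge1-\rho$ such that
\begin{gather*}
  \|f\pm g\|_*=\rho,\qquad f(\theta)=1-\beta,\\
  g(h)=\|g\|_*=\beta/\tau,\qquad|g(\theta)|\le\beta .
\end{gather*}
\end{lemma}
\begin{IEEEproof}
Let $\theta,h$ attain $m(\tau)$. Choose functionals $f\pm g$ of norm $\rho$ with $(f\pm g)(\theta\pm\tau h)=\rho\|\theta\pm\tau h\|$. Averaging the two equalities gives $f(\theta)+\tau g(h)=\rho(1+\lambda)=1$. For any other unit vector $h'$, the same average is at most one, so $g(h)=\|g\|_*$. Put $\beta=1-f(\theta)$. The remaining claims follow from $f(\theta)+|g(\theta)|\le\rho$.
\end{IEEEproof}

Let $\varphi\triangleq g/\|g\|_*$ and $\Pi x\triangleq x-\varphi(x)h$. Then $\varphi(h)=1$ and $|\varphi(\theta)|\le\tau$. Moreover, $\Pi h=0$, $\|\Pi x\|\le2\|x\|$ and $\|\Pi\theta\|\ge1/2$. Suppose that $u=sh+\chi R\theta$, where $\chi$ is a fair random sign independent of an estimate $w$, and $s$ is any random scalar. Averaging $2\|u-w\|\ge\|\chi R\Pi\theta-\Pi w\|$ over $\chi$ gives $\E\|u-w\|\ge R/4$, and so
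\begin{equation}\label{eq:twopoint}
  \E\|u-w\|^2\ge R^2/16 .
\end{equation}
It is therefore enough to keep $\chi$ independent of the responses.

Take $R=1$, and consider candidates $u^\pm=c\pm\theta$ and a query $w$. Define the distances and their excess by
\[
  d_\pm\triangleq\|w-u^\pm\|,\qquad\epsilon\triangleq\tfrac12(d_++d_-)-1 .
\]
The triangle inequality gives $0\le\epsilon\le d_\pm\le\epsilon+2$. The point
\begin{equation}\label{eq:neutral}
  c+\frac{d_--d_+}{d_-+d_+}\,\theta
\end{equation}
lies at distance $d_\pm/(1+\epsilon)$ from $u^\pm$. When $\epsilon\ge\lambda$, it is a response that contracts by $\rho$ toward both candidates. This is the case outside a thin slab: with $x=w-c$,
\begin{equation}\label{eq:slab}
  |\varphi(x)|\ge\tau\quad\Longrightarrow\quad\epsilon\ge\lambda|\varphi(x)|/\tau .
\end{equation}
Indeed, applying $f\pm g$ to $\theta+x$ and $f\mp g$ to $\theta-x$ gives
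\[
  \rho(1+\epsilon)\ge f(\theta)+|g(x)|=1+\beta\big(|\varphi(x)|/\tau-1\big),
\]
and~\eqref{eq:slab} follows from $\beta\ge1-\rho$.

Against an exogenous walk, however, the query can land inside the slab a positive fraction of the time. There the response may have to favor the true candidate. We cancel this evidence by favoring the false candidate at suitable positions outside the slab. The cancellation must also survive all later observations, and the next lemma makes this possible.

Say that a bounded integrable function on $\R$ has \emph{band} $\Omega$ if its Fourier transform vanishes outside $(-\Omega,\Omega)$. Bands add under products, and they are preserved by mixtures of translates. The symmetric probability density
\[
  k_\Omega(s)\propto\Big(\frac{\sin(\Omega s/4)}{\Omega s/4}\Big)^4
\]
has band $\Omega$ and variance $12/\Omega^2$.

\begin{lemma}[\textbf{Masking}]\label{lem:band}
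Let $\psi$ have band $\omega$. Let $\Psi$ be bounded and measurable with period $2\pi/\omega$, and let $\overline\Psi$ be its mean over a period. Then $\int\psi\Psi=\overline\Psi\int\psi$.
\end{lemma}
\begin{IEEEproof}
The Fourier coefficients of $\sum_n\psi(s+2\pi n/\omega)$ are proportional to the transform of $\psi$ at the multiples of $\omega$. Hence this sum is constant almost everywhere.
\end{IEEEproof}

\begin{theorem}[\textbf{No learner does better}]\label{th:lower}
There is a universal $c_1>0$ with the following property. For every norm and all $\Gamma,\xi,\Delta$, some environment with an exogenous walk satisfies~\eqref{eq:ms} and Assumption~\ref{as:walk}, and forces every learner to have
\[
  \liminf_{i\to\infty}\E\|\wt_i\|^2\ge c_1\Big(\frac{\xi^2}{\tau^2}+\frac{\Delta}{1-\Gamma}\Big).
\]
\end{theorem}
\begin{IEEEproof}
It suffices to force each term separately. For the second term, take $u_i=\chi R\theta$ with $R^2=\Delta/(1-\Gamma)$, and $\T_i(w)=\Gamma w$. Since $u_i-\Gamma w=\Gamma(u_i-w)+(1-\Gamma)u_i$, convexity gives~\eqref{eq:ms}, and~\eqref{eq:twopoint} applies.

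We force the first term with $\Delta=0$. If $\tau>10^{-4}$, take $q_i=\pm\xi h$, and let $\T_i(w)$ equal $w$ with probability $\Gamma$ and $u_i$ otherwise. With probability $\Gamma$ the last step is unobserved, so the error is at least $\Gamma\xi^2\ge10^{-8}\Gamma\xi^2/\tau^2$. From now on, $\lambda\le\tau\le10^{-4}$.

\emph{Construction.} We work with $R=1$ and rescale at the end. Put $\omega=\pi/(1000\tau)$. Let $s_0=0$, let $s_i$ have independent steps with density $k_{\omega/2}$, and let $u_i=s_ih+\chi\theta$. The candidates are $u^\pm=s_ih\pm\theta$. For a query $w$, define
\[
  r=s_i-\varphi(w),\qquad z_\pm=\pm\theta+\varphi(w\mp\theta)h .
\]
Then $\|z_\pm-u^\pm\|\le|r|+\tau$ and $\|z_+-z_-\|=2\|\Pi\theta\|\ge1$. Choose a sign $\nu$, depending on $w$ alone, with
\[
  \|w-z_\nu\|\le\|w-z_{-\nu}\|\triangleq D .
\]
Thus $D\ge1/2$. An independent fair coin selects one of two responses.
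\begin{itemize}
\item[(A)] Return the point of the segment $[u^+,u^-]$ at distance $\max\{d_\nu-\epsilon-8\lambda,0\}$ from $u^\nu$. Its distance from $u^{-\nu}$ is at most $d_{-\nu}-\epsilon+8\lambda$.
\item[(B)] Let $b_i=\chi\sgn\cos(\omega r)$, with $\sgn0=1$. Return $w$ if $b_i=\nu$, and return $w+64\lambda(z_{-\nu}-w)/D$ otherwise.
\end{itemize}

\emph{Contraction.} Let $d=d_\chi$, and let $A$ and $B$ be the distances of the two responses from $u_i$. Since $\Gamma\ge1-2\lambda$, it suffices to prove $A^2+B^2\le(2-4\lambda)d^2$. Since $4\lambda d\le4\lambda(\epsilon+2)\le\epsilon/2+8\lambda$, this in turn follows from
\begin{equation}\label{eq:goal}
  A^2+B^2\le2d^2-d(\epsilon/2+8\lambda).
\end{equation}
There are three cases.

(i) $|r|>500\tau$. By~\eqref{eq:slab}, $d\ge\epsilon\ge500\lambda$. We have $A\le d-\epsilon+8\lambda\le d$ and $B\le d+64\lambda$. Hence $A^2\le d(d-\epsilon+8\lambda)$ and $B^2\le d^2+192\lambda d$. Their sum is at most $2d^2-d(\epsilon-200\lambda)$, which gives~\eqref{eq:goal}.

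(ii) $|r|\le500\tau$ and $\chi=\nu$. Here $b_i=\nu$, so $B=d$. If $A=0$, the required bound holds directly. Otherwise $A^2\le d(d-\epsilon-8\lambda)$, which gives~\eqref{eq:goal}.

(iii) $|r|\le500\tau$ and $\chi=-\nu$. Here $b_i=-\nu$ and $\|z_{-\nu}-u_i\|\le501\tau\le D/4$. Thus $d\ge3D/4\ge8\lambda$, and by convexity
\[
  B\le d-\frac{64\lambda}{D}\Big(d-\frac D4\Big)\le d-32\lambda .
\]
Therefore $B^2\le d^2-32\lambda d$. Also $A^2\le(d-\epsilon+8\lambda)^2\le d^2-d\epsilon+24\lambda d$. Adding the two gives~\eqref{eq:goal}.

\emph{Independence.} Fix the private randomness of the learner. Disclose the coin, together with $s_i$ in case (A) and $b_i$ in case (B). This record determines the responses. We show by induction that $\chi$ is independent of the pair formed by $s_i$ and the record before time $i$, and that the density $P_i$ of $s_i$ given this record has band $\omega/2$.

The claim holds for $i=1$, and case (A) clearly preserves it. In case (B), condition on the record and on $\chi$. The joint density of $b_i=b$ and $s_{i+1}=t$ is
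\[
  \int P_i(s)\,k_{\omega/2}(t-s)\,\mathbf 1\big\{\chi\sgn\cos\omega(s-\varphi(w))=b\big\}\,ds .
\]
The product of the first two factors has band $\omega$. By Lemma~\ref{lem:band}, the integral equals $\frac12(P_i*k_{\omega/2})(t)$ for either value of $\chi$. This completes the induction.

The steps have second moment $48/\omega^2$. Scale all lengths by $R=\xi\omega/\sqrt{48}$, which is a universal multiple of $\xi/\tau$, and apply~\eqref{eq:twopoint}.
\end{IEEEproof}

\begin{corollary}[\textbf{Norms that benefit from zero-mean drift}]
Fix the norm and $\xi>0$, take $\Delta=0$, and let $\Gamma\to1$. The minimax error is $O((1-\Gamma)^{-1})$ if and only if $m(t)=O(t^2)$ as $t\to0$. It is $o((1-\Gamma)^{-2})$ if and only if $m(t)=o(t)$.
\end{corollary}
\begin{IEEEproof}
The error has order $\xi^2/\tau^2$, and $1-\Gamma$ has order $m(\tau)$.
\end{IEEEproof}
In finite dimension, $m(t)=o(t)$ means that the norm is differentiable away from the origin. One corner on the unit ball therefore removes the improvement in order, for every algorithm. This covers all polyhedral norms, and the block-maximum norm of any network with at least two agents.

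\section{Application to Learning Algorithms}
\subsection{Stochastic Approximation}
The term $\Delta$ in~\eqref{eq:ms} may conceal a bias. When the noise is unbiased, it can be averaged by means of a step-size $0<\mu\le1$:
\begin{equation}\label{eq:sa}
  w_i=(1-\mu)w_{i-1}+\mu\T_i(w_{i-1}).
\end{equation}
Synchronous Q-learning has this form. We now replace~\eqref{eq:ms} by the following condition.

\begin{assumption}[\textbf{Unbiased noise}]\label{as:noise}
The response to a query $w$ is $H_i(w)+v_i$. The mapping $H_i$ is $\G_i$-measurable, $\|H_i(w)-u_i\|\le\rho\|w-u_i\|$ for all $w$, and $\E[v_i|\G_i]=0$. Sums over any $n$ consecutive instants satisfy
\[
  \E\Big\|\sum q_j\Big\|^2\le n\xi^2,\qquad\E\Big\|\sum v_j\Big\|^2\le n\sigma^2 .
\]
\end{assumption}
The bounds on sums reduce to the case $n=1$ in the Euclidean norm, and also for i.i.d.\ Gaussian vectors in any norm. In general they follow from the case $n=1$ after multiplying $\xi^2$ and $\sigma^2$ by $M$, or by $O(\log M)$ in the maximum norm.

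\begin{theorem}[\textbf{Tracking performance of stochastic approximation}]\label{th:sa}
Under Assumptions~\ref{as:walk} and~\ref{as:noise}, recursion~\eqref{eq:sa} satisfies
\begin{equation}\label{eq:saupper}
  \limsup_{i\to\infty}\E\|\wt_i\|^2\le\frac{30(\xi+\mu\sigma)^2}{\mu\tau^2}.
\end{equation}
For $\xi>0$ and $\mu=\xi/(\xi+\sigma)$, this is at most $120\,\xi(\xi+\sigma)/\tau^2$. Conversely, for every norm and all $\rho,\xi,\sigma$, some environment satisfying the two assumptions forces every learner to have
\begin{equation}\label{eq:salower}
  \liminf_{i\to\infty}\E\|\wt_i\|^2\ge c_2\,\frac{\xi(\xi+\sigma)}{\tau^2},
\end{equation}
where $c_2>0$ is universal. If $\sigma\ge\xi$, the walk is exogenous and the $H_i$ are translates of one smooth $\rho$-Lipschitz mapping.
\end{theorem}
\begin{IEEEproof}
\emph{Upper bound.} Put $e_j=u_j-w_{j-1}$ and $z_j=u_j-H_j(w_{j-1})$. Both are $\G_j$-measurable, $\|z_j\|\le\rho\|e_j\|$, and
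\[
  e_{j+1}=(1-\mu)e_j+\mu z_j+q_{j+1}-\mu v_j .
\]
With $N_{j,i}=\sum_{l=j}^{i-1}(q_{l+1}-\mu v_l)$, induction gives
\begin{align*}
  e_i={}&(1-\mu)^{i-1}(e_1+N_{1,i})\\
  &+\sum_{j=1}^{i-1}\mu(1-\mu)^{i-1-j}(z_j+N_{j,i}).
\end{align*}
This is a convex combination, and the mean of the lag $i-j$ under its weights is at most $1/\mu$. Moreover, $\E[N_{j,i}|\G_j]=0$ and $\E\|N_{j,i}\|^2\le(i-j)(\xi+\mu\sigma)^2$.

Let $a_i=\E\|e_i\|^2$. Convexity and Lemma~\ref{lem:step}, applied to each term, give $a_i\le S_i+K$, where
\begin{gather*}
  K=\frac{27\lambda(\xi+\mu\sigma)^2}{\mu\tau^2},\\
  S_1=a_1/\rho,\qquad S_{i+1}=(1-\mu)S_i+\mu\rho a_i .
\end{gather*}
Hence $S_{i+1}\le(1-\mu(1-\rho))S_i+\mu\rho K$, and $\limsup a_i\le K/(1-\rho)$. Since $\wt_i=\E[e_{i+1}|\F_i]$ and $27/\rho\le30$, Jensen's inequality gives~\eqref{eq:saupper}.

\emph{Lower bound for $\sigma<\xi$.} Take $v_i=0$, $s_0=0$ and $u_i=s_ih+\chi\theta$. Given the next query $w$, let $s_i=s_{i-1}$ if $|\varphi(w)-s_{i-1}|\ge\tau$. Otherwise let $s_i=s_{i-1}\pm2\tau$ with a fair sign. By~\eqref{eq:slab}, $\epsilon\ge\lambda$ in both cases. Let $H_i$ return~\eqref{eq:neutral} wherever $\epsilon\ge\lambda$, and $u_i$ elsewhere. The responses are then independent of $\chi$. Scale by $R=\xi/(2\tau)$ and apply~\eqref{eq:twopoint}.

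\emph{Lower bound for $\sigma\ge\xi>0$: construction.} Put $\alpha=\xi/\sigma$. For a frequency $\omega$ chosen below, let $\kappa=\beta/(\tau\omega)=\|g\|_*/\omega\le1/\omega$ and
\[
  F_\chi(x)=\big[f(x)+\chi\kappa\cos(\omega\varphi(x))\big]\theta .
\]
The derivative of the bracket is $f+tg$ with $|t|\le1$, so $F_\chi$ is $\rho$-Lipschitz. Its fixed point is $\chi R\theta$, where $R$ solves $\tau\omega R=\cos(\omega R\varphi(\theta))$. As $|\varphi(\theta)|\le\tau$, this equation has a solution with $1/2\le\tau\omega R\le1$. Set
\[
  H_i(w)=s_ih+F_\chi(w-s_ih),\qquad u_i=s_ih+\chi R\theta .
\]
Let $s_0$ have density $k_{\omega/4}$. At each instant, $s_i$ jumps with probability $\alpha$, by an independent amount with the same density.

Independently, declare instant $i$ \emph{active} with probability $\alpha$, and let $I_i$ be the indicator of this event. Let $J_i-1$ count the active instants before $i$ at which the walk already had its current value. Draw two conditionally independent variables. The first is $y_i=s_i+\eta_i$, where $\eta_i$ has density $k_{\omega/(4J_i^2)}$. The second is a sign $b_i$ with mean $\chi\cos\omega(\varphi(w)-s_i)$, where $w$ is the query.

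Let $\hat s_i$ be the value of $y$ at the last active instant before $i$, or zero if there is none. The response is
\begin{gather*}
  \T_i(w)=\bar s_ih+\big[f(w-\bar s_ih)+\kappa I_ib_i/\alpha\big]\theta,\\
  \bar s_i=\hat s_i+I_i(y_i-\hat s_i)/\alpha .
\end{gather*}
Its mean given $\G_i$ is $H_i(w)$.

\emph{Size of the noise.} Reading backward from time $i$, jump trials and activity trials alternate, starting with a jump trial, and each succeeds with probability $\alpha$. Hence $\Pr(J_i>j)\le2^{-j}$, and $\E\eta_i^2=192\E J_i^4/\omega^2=O(\omega^{-2})$.

The same bound holds for $\eta$ at the last active instant before $i$, because conditioning on that instant affects neither the jumps nor the earlier activity. The mean time since that instant is at most $1/\alpha$, so the walk has since moved by at most $192/\omega^2$ in mean square. If there is no such instant, we add $\E s_0^2=192/\omega^2$. Altogether, $\E(y_i-\hat s_i)^2=O(\omega^{-2})$.

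The noise $v_i$ is a combination of the fixed vectors $h-f(h)\theta$ and $\theta$, whose norms are at most two. Its two coefficients are scalar martingale differences, with variances at most $\E(y_i-\hat s_i)^2/\alpha$ and $\kappa^2/\alpha$. Thus $\E\|\sum v_j\|^2\le nC/(\alpha\omega^2)$ for a universal $C\ge192$. Choose $\omega^2=C/(\sigma\xi)$. The noise bound becomes $n\sigma^2$, the scalar steps have variance $192\alpha/\omega^2\le\xi^2$, and
\begin{equation}\label{eq:R}
  R^2\ge\frac{\sigma\xi}{4C\tau^2}.
\end{equation}

\emph{Independence.} Condition on the jump times, the active times and the private randomness. The responses are determined by the record of the pairs $(y_i,b_i)$ at active times. Consider a stretch between jumps, during which the walk has a constant value $s$. Suppose that $\chi$ is independent of the pair formed by $s$ and the earlier record, and that the density $P$ of $s$ given this record has band $\omega/4$. This holds for the first stretch.

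Number the active instants of the stretch $1,2,\dots$, and let $w^{(j)}$ be their queries, which are determined by the preceding record. Let $t$ be $s$ plus the next jump. Given $\chi$, the joint density of $t$ and the first $n$ pairs is $\int\psi\Psi_\chi$, where
\begin{align*}
  \psi(s)&=P(s)\,k_{\omega/4}(t-s)\prod_{j\le n}k_{\omega/(4j^2)}(y_j-s),\\
  \Psi_\chi(s)&=\prod_{j\le n}\frac{1+\chi b_j\cos\omega(\varphi(w^{(j)})-s)}2 .
\end{align*}
Since $\sum_jj^{-2}<2$, the function $\psi$ has band $\omega$ for every $n$. The function $\Psi_\chi$ has period $2\pi/\omega$, and changing $\chi$ shifts it by half a period. By Lemma~\ref{lem:band}, the integral does not depend on $\chi$.

The density of $t$ given the record is a mixture of translates of $k_{\omega/4}$, so the hypothesis passes to the next stretch. Hence $\chi$ is independent of all responses, and~\eqref{eq:twopoint} and~\eqref{eq:R} give~\eqref{eq:salower}.
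\end{IEEEproof}

The bound~\eqref{eq:saupper} separates two effects that coincide in the Euclidean case. The drift penalty is $O(\mu^{-1})$ in every norm, while its dependence on $1-\rho$ is set by the geometry. Tracking can still be read off the stationary bound, as proposed in~\cite{VRS}, by replacing $\mu\sigma$ with $\mu\sigma+\xi$. For $\xi=0$ in the maximum norm, we recover the order of the constant step-size bound in~\cite{CMSS}.

Two features of the converse should be noted. For $\sigma\ge\xi$, the noise has bounded variance, but its variance given the past is not uniformly bounded. For $\sigma<\xi$, the drift reacts to the queries. In a general norm we do not know whether these features can be removed. For high-dimensional $\ell_p$ norms and $\sigma=0$, the next result uses an exogenous walk.

\subsection{Fixed-Point Iteration in $\ell_p$ Norms}
The constants above were not optimized. We now find the exact one for the norms that are most common in practice. For $a,b\ge0$ define
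\[
  N_p(a,b)=\begin{cases}
    (a^p+b^p)^{1/p},&1\le p\le2,\\[2pt]
    \big(\frac12|a+b|^p+\frac12|a-b|^p\big)^{1/p},&2<p<\infty,\\[2pt]
    a+b,&p=\infty .
  \end{cases}
\]
For $1<p\le2$, Clarkson's inequality~\cite{Clarkson} states that the power mean of order $p/(p-1)$ of $\|x+y\|_p$ and $\|x-y\|_p$ is at most $N_p(\|x\|_p,\|y\|_p)$. For $2<p<\infty$, Hanner's inequality~\cite{Hanner} states the same for the power mean of order $p$. Both orders are at least two. With the triangle inequality for $p\in\{1,\infty\}$, we obtain for all $p$:
\begin{equation}\label{eq:hanner}
  \tfrac12\|x+y\|_p^2+\tfrac12\|x-y\|_p^2\le N_p(\|x\|_p,\|y\|_p)^2 .
\end{equation}
In the plane, let $\theta_0,h_0$ be the coordinate vectors if $p\le2$, and the unit vectors along $(1,1)$ and $(1,-1)$ if $p>2$. Then $\|\theta_0\pm th_0\|_p=N_p(1,t)$. Hence $m(t)=N_p(1,t)-1$, and $\tau$ solves $\rho N_p(1,\tau)=1$.

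\begin{theorem}[\textbf{Exact tracking performance in $\ell_p$}]\label{th:lp}
Let $1\le p\le\infty$. Suppose that~\eqref{eq:ms} holds in $\ell_p$ with $\Delta=0$, that Assumption~\ref{as:walk} holds, and that $q_i$ is symmetric given $\F_{i-1}$. Then recursion~\eqref{eq:rule} satisfies
\[
  \limsup_{i\to\infty}\E\|\wt_i\|_p^2\le\xi^2/\tau^2 .
\]
Conversely, for every $\delta>0$ there are a dimension $M$ and such an environment in which every learner has
\[
  \liminf_{i\to\infty}\E\|\wt_i\|_p^2\ge(1-\delta)\,\xi^2/\tau^2 .
\]
Its walk is exogenous, and $\|\T_i(w)-u_i\|_p\le\rho\|w-u_i\|_p$ holds surely for all $w$.
\end{theorem}
\begin{IEEEproof}
\emph{Upper bound.} The function $\Phi(a,b)=N_p(\sqrt a,\sqrt b)^2$ is continuous, homogeneous of degree one, and non-decreasing in each variable. We claim that it is concave. This is standard for $p\le2$ and for $p=\infty$, where $\Phi$ is a multiple of a power mean of order at most one.

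For $2<p<\infty$, it suffices to treat $\phi(t)=\Phi(1,t)$. Substituting $t=\tanh^2x$ with $x>0$ gives
\[
  \phi'(t)=(\cosh px)^{(2-p)/p}\,\frac{\sinh((p-1)x)}{\sinh x}.
\]
The logarithmic derivative of the right side with respect to $x$ is
\[
  \int_1^{p-1}\Big(\coth ax-\frac{ax}{\sinh^2ax}-\tanh px\Big)\,da .
\]
It is non-positive, because $\coth y-y/\sinh^2y\le\tanh y$ is equivalent to $\tanh y\le y$. So $\phi$ is concave on $[0,1]$. The identity $\phi(t)=t\phi(1/t)$ and differentiability at $t=1$ extend concavity to $[0,\infty)$.

Symmetry, \eqref{eq:hanner} and Jensen's inequality now give
\[
  \E\|\wt_i\|_p^2\le\Gamma\,\Phi\big(\E\|\wt_{i-1}\|_p^2,\xi^2\big).
\]
The upper limit $L$ of the error is finite by Theorem~\ref{th:upper}, and it satisfies $L\le\Gamma\Phi(L,\xi^2)$. If $L>0$, this reads $1\le\rho N_p(1,\xi/\sqrt L)$, which means $\xi/\sqrt L\ge\tau$.

\emph{Lower bound.} Let $M=2n$, and split vectors into $n$ blocks of length two. Multiply the norm by $n^{-1/p}$, which only changes units. The norm of a vector is then at least the average norm of its blocks. Put $\theta=(\theta_0,\dots,\theta_0)$, and fix $t>\tau$ and $0<\alpha<1$.

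Each step is the sum of two independent parts. The first has blocks $\pm th_0$ with independent fair signs. The second is a jump $\pm\theta$ with a fair sign, present with probability $\alpha$. Thus $\E\|q_i\|^2\le(t+\sqrt\alpha)^2$. Regard $u_0=\pm\theta$ as a jump at time zero. Let $\chi_i$ be the sign of the latest jump, and take $c_i=u_i-\chi_i\theta$ as the center of the two candidates. The mapping returns~\eqref{eq:neutral} if $\epsilon\ge\lambda$. Otherwise it returns $u_i$, and we call the instant a \emph{failure}.

The function $Z(x)=\frac12(\|x-\theta_0\|_p+\|x+\theta_0\|_p)$ on the plane is convex, even and $1$-Lipschitz. Condition on $\F_{i-1}$ and on the jump at time $i$. The blocks of $w-c_i$ are then independent and have the form $y_j\pm th_0$ with $y_j$ fixed. The value of $Z$ on each block has mean at least $Z(th_0)=1+m(t)$ and variance at most $t^2$. Since $1+\epsilon$ is at least the average of these values, Chebyshev's inequality bounds the probability of a failure by
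\[
  \delta_n=\frac{t^2}{n(m(t)-\lambda)^2}.
\]

The mean number of queries from the latest jump through time $i$ is at most $1/\alpha$. With probability at least $1-\delta_n/\alpha$, none of them fails. The centers during this stretch do not depend on $\chi_i$, and until a failure the responses depend only on the centers and the queries. Therefore the event of no failure does not depend on $\chi_i$, and on this event neither does $w_i-c_i$. Averaging $\|\chi_i\theta-(w_i-c_i)\|^2$ over $\chi_i$ gives at least one. Hence $\E\|\wt_i\|^2\ge1-\delta_n/\alpha$.

Scale by $\xi/(t+\sqrt\alpha)$. Choose $t$ close to $\tau$, then $\alpha$ small, and finally $n$ large.
\end{IEEEproof}

\section{Illustration}
The minimax coefficient in Theorem~\ref{th:lp} is
\[
  \frac1{\tau^2}=\frac{\Gamma}{(1-\Gamma^{p/2})^{2/p}},\qquad1\le p\le2 .
\]
Every exponent between the two in~\cite{VRS} therefore occurs. For fixed $2<p<\infty$, the coefficient is asymptotic to $(p-1)/(1-\Gamma)$ as $\Gamma\to1$. The case $p=\infty$ has the same value as $p=1$. Table~\ref{tab} evaluates the coefficient for one contraction factor.

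\begin{table}[t]
\centering
\caption{Minimax coefficient of $\xi^2$ in $\ell_p$ for $\rho=0.99$ (rounded).}\label{tab}
\begin{tabular}{lccccc}
\toprule
$p$ & $1$ & $1.5$ & $2$ & $4$ & $\infty$\\
\midrule
$1/\tau^2$ & $9801$ & $266$ & $49$ & $146$ & $9801$\\
\bottomrule
\end{tabular}
\end{table}

An analogy with linear filters does not reveal this dependence. Let $\T_i(w)=u_i+A_i(w-u_i)$, with deterministic matrices $A_i$ of operator norm at most $\rho$. Apart from the initial condition, the error of~\eqref{eq:rule} is the sum of the martingale differences $A_i\cdots A_jq_j$. Every norm is within a factor $\sqrt M$ of a Euclidean one, so the steady-state error is at most $M\Gamma\xi^2/(1-\Gamma)$ in every norm.

Our lower bounds concern the whole class of contractive mappings, and a learner may do better on a subclass whose structure it knows. The loss does, however, occur for a standard algorithm. Consider a decision process with two states and discount factor $\rho$. In state $x$, action $a\in\{1,2\}$ leads to state $a$ and earns $u_i(x)-\rho u_i(a)$. The optimal value function is $u_i$, and value iteration reads
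\[
  \T_i(w)=u_i+\rho\max_a\big(w(a)-u_i(a)\big)\,(1,1).
\]
Let $q_i=\pm\xi(1,-1)$ with independent fair signs, and let $w_0=u_0$. Then $w_i-u_i=\ell_i(1,1)$, where $\ell_i=\rho(\ell_{i-1}+\xi)$ whatever the signs are. The squared error converges to $\Gamma\xi^2/(1-\sqrt\Gamma)^2$. The maximum turns each zero-mean step into a push in the same direction, as in the overestimation effect of~\cite{Thrun}.

\end{document}
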